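# Tight Local Iteration Bounds for Reweighted Alternating Least Squares with Outlying Slabs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast reweighted alternating least squares can factor a tensor that has outlying slabs. The IRALS algorithm of Fu, Huang, Ma, Sidiropoulos and Bro minimizes an $\ell_p$ criterion with smoothing parameter $\epsilon$. Its iterations are cheap, but we show that it can need many of them.

Let $0<p<1$, and consider generic real factors, of rank at least two, that are identifiable from the noise-free slabs. For any fixed outliers and any small $\delta$, the worst-case number of iterations needed to bring an error $\delta$ down to order $\epsilon^{1-p/2}$ is $\Theta((\delta^2/\epsilon)^{1-p/2})$ as $\epsilon\to0$. If the rank is at most both slab dimensions, the slow starts fill a ball, and two suitably chosen, arbitrarily weak outlying slabs make the least squares initialization slow.

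Decreasing $\epsilon$ gradually restores local linear convergence in this setting. That remedy can fail when the noise-free slabs do not identify the model. We give a $3\times3\times3$ tensor and starting points for which every weighting rule that never favors a worse-fitting slab remains $\Omega(1/N)$ away from the $\ell_p$ minimizer after $N$ iterations. This rate is attained.

## 1 Introduction

Parallel factor analysis (PARAFAC) writes a three-way tensor as a sum of rank-one terms. The terms are unique under mild conditions [2], so they can be read as spectra, mixing vectors or social groups. In such applications one slab of the tensor is one measurement, and a bad measurement spoils a whole slab.

Engelen and Hubert [3] dealt with this by fitting a selected subset of the slabs. Fu *et al.* [1] showed that the factors can remain identifiable when almost half of the slabs are outlying. They also proposed *iteratively reweighted alternating least squares* (IRALS), whose iterations cost about as much as those of trilinear alternating least squares (TALS). They proved that its cost converges but gave no rate. The theory of block majorization [9] gives conditions for stationarity of limit points.

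Both ingredients of IRALS are known to be fast. TALS converges at least linearly near a nondegenerate solution [4]; see also [5]. Iteratively reweighted least squares (IRLS) with $p<1$ converges locally with order $2-p$ in sparse recovery [6] and robust regression [7]. For robust subspace recovery, IRLS with dynamic smoothing converges linearly under conditions on the data [8]. One might expect the combination to be fast as well.

There are also classical warnings. Reweighting can stick at a point with a zero residual [10], and block descent can stop short on a nonsmooth, nonseparable cost [11]. A failure example for sparse IRLS appears in [12], and failures with a very small fixed smoothing parameter were observed in [7]. The mechanism studied here combines the first two effects. To our knowledge, no iteration lower bound for IRALS, and no upper bound with the correct dependence on the smoothing, was previously known.

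**Contributions:** We determine the worst-case local iteration complexity of IRALS for $0<p<1$ on generic identifiable instances with noise-free clean slabs (Claim 1). The rank may exceed the dimensions. Unless the effects of the outliers cancel exactly, the best small fixed smoothing parameter yields a worst-case error of order $1/N$ after $N$ iterations.

When the rank is at most both slab dimensions, two weak outlying slabs can cause the same delay from the least squares initialization (Claim 2).

We then ask whether a modified algorithm can do better. On an explicit tensor with one clean slab, no weighting rule that respects the order of the residuals beats the rate $1/N$ (Claim 3). In the setting of Claim 1, changing the order or the accuracy of monotone block updates cannot remove a polynomial dependence on the smoothing (Claim 4).

*Notation:* All quantities are real unless stated otherwise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\circ$, $\otimes$, $\odot$ and $\oplus$ denote the outer product, Kronecker product, Khatri–Rao product and direct sum. $A_T$ consists of the rows of $A$ indexed by $T$. The letter $\kappa$ denotes a large constant that may change between occurrences. Constants may depend on $p$ and on the instance, but never on $\epsilon$, $\delta$ or the iteration number.

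## 2 Preliminaries on PARAFAC and IRALS

The data are slabs $X_1,\dots,X_I\in\mathbb R^{J\times K}$. A rank-$R$ model is a triple $\theta=(A,B,C)$ of matrices with $R$ columns. Put $D_i={\rm Diag}(A(i,:))$ and

$$E_i=X_i-BD_iC^T,\qquad r_i=\|E_i\|,\qquad r_T=\Big(\sum_{i\in T}r_i^2\Big)^{1/2}.$$

By Kruskal's theorem [2], $n$ noise-free slabs determine generic factors *essentially uniquely*, that is, up to column permutation and scaling, if

$$\min\{n,R\}+\min\{J,R\}+\min\{K,R\}\ge 2R+2.\tag{1}$$

Write $x=(B,C)$, and let $\mathcal U(x)$ be the span of the matrices $b_rc_r^T$ formed from corresponding columns. Let $A(x)$ hold the least squares coefficients of the slabs in this span. Both $A(x)$ and the projector onto $\mathcal U(x)$ are smooth where $C\odot B$ has full column rank.

The criterion of [1] is

$$\Psi_\epsilon(\theta)=\sum_{i=1}^I(r_i^2+\epsilon)^{p/2}.$$

A *sweep* with weights $w_i\ge0$ minimizes $Q_w=\frac12\sum_i w_ir_i^2$ over $A$, then $B$, then $C$. It sets $A=A(x)$ and then makes the changes

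$$\begin{aligned}\Delta B&=\Big(\sum_iw_iE_iCD_i\Big)\Big(\sum_iw_iD_iC^TCD_i\Big)^{-1},\\ \Delta C&=\Big(\sum_iw_iE_i^TBD_i\Big)\Big(\sum_iw_iD_iB^TBD_i\Big)^{-1},\end{aligned}\tag{2}$$

each evaluated at the current point. Define

$$\omega(t)=(t^2+\epsilon)^{p/2-1},\qquad \eta=\epsilon^{1-p/2},\qquad\text{so that}\quad \eta\le 1/\omega(t)\le t^{2-p}+\eta .$$

IRALS obtains $\theta_{k+1}$ from $\theta_k$ by one sweep with $w_i=\omega(r_i(\theta_k))$. For these weights, concavity gives

$$\Psi_\epsilon(\theta)-\Psi_\epsilon(\theta_k)\le p\,[Q_w(\theta)-Q_w(\theta_k)]\quad\text{for all }\theta.\tag{3}$$

A *start* is a point $\theta_0=(A(x_0),x_0)$, and the first weights are computed from its residuals. The listing in [1] begins with one sweep with unit weights. That sweep does nothing at the least squares solution used in Claim 2, so the two conventions agree there.

## 3 A Closer Look at a Motivating Example

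This section is informal. Let $X_1=I_2$ and $X_2={\rm Diag}(1,2)$, so that the true $B$ and $C$ are identity matrices. Consider

$$B=\begin{bmatrix}1&0\\ \delta&1\end{bmatrix},\qquad C=\begin{bmatrix}1&-\delta\\0&1\end{bmatrix}.$$

Since $BC^T=I_2$, the first slab is fitted exactly and receives the weight $1/\eta$. The second slab has a residual of order $\delta$ and a weight of order $\delta^{p-2}$.

Decreasing $\delta$ lowers the cost, but it requires $B$ and $C$ to move together. Either factor moving alone spoils the fit of the heavily weighted slab. A sweep therefore corrects only a fraction of order $\eta\,\delta^{p-2}$ of the error.

An exact fit is not needed for this to happen. If the first residual is a small fraction $\rho$ of the second, the next sweep makes that fraction of order $\rho^{2-p}$, until the smoothing takes effect. Thus the iteration locks onto a clean slab that cannot identify the factors by itself.

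## 4 Problem Formulation

We use the corruption model of [1]:

$$X_i=\bar B\bar D_i\bar C^T+O_i,\qquad O_i=0\ \text{ for } i\in\mathcal N_c .$$

Here $\mathcal N_c$ indexes the clean slabs and its complement $\mathcal N$ indexes the outlying ones. We write $\bar\theta=(\bar A,\bar B,\bar C)$, $\bar x=(\bar B,\bar C)$ and $\mathcal U=\mathcal U(\bar x)$. An outlying slab is any matrix outside $\mathcal U$. After adjusting its row of $\bar A$, we have $0\ne O_i\perp\mathcal U$.

**Assumption (H).** The rank satisfies $R\ge2$. The true factors have a jointly absolutely continuous distribution, and almost surely the clean slabs have an essentially unique rank-$R$ decomposition.

Condition (1) with $n=|\mathcal N_c|$ suffices for this uniqueness, so all dimensions allowed in [1, Claim 1] are covered. We measure the error by

$$e(\theta)=\min_\pi\sum_{r=1}^R\big\|a_{\pi(r)}\circ b_{\pi(r)}\circ c_{\pi(r)}-\bar a_r\circ\bar b_r\circ\bar c_r\big\|,$$

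where $\pi$ ranges over permutations and $a_r$ is column $r$ of $A_{\mathcal N_c}$. This function is continuous. If it is small, then $(A_{\mathcal N_c},B,C)$ is within $O(e)$ of the truth after permutation and scaling.

We record some facts that hold almost surely. For $T\subseteq\mathcal N_c$, the polynomial map

$$\mu_T(A_T,B,C)=(BD_iC^T)_{i\in T}$$

has a Jacobian of maximal rank at the truth, and hence of constant rank nearby. By (H), the level set of $\mu_{\mathcal N_c}$ near the truth consists of rescalings. The constant rank theorem shows that the kernel of its Jacobian consists of infinitesimal rescalings. It also shows that the distance to the level set is $O(r_{\mathcal N_c})$. Hence

$$r_{\mathcal N_c}\le e\ \text{ always},\qquad e\le\kappa\, r_{\mathcal N_c}\ \text{ when $e$ is small}.\tag{4}$$

The description of the kernel forces $\bar C\odot\bar B$, $\bar A_{\mathcal N_c}\odot\bar B$ and $\bar A_{\mathcal N_c}\odot\bar C$ to have full column rank. There are therefore at least

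$$s=\lceil R/\min\{J,K\}\rceil$$

clean slabs. Fix a set $S$ of $s$ of them. Almost surely,

$$\bar A_S\odot\bar B\ \text{ and }\ \bar A_S\odot\bar C\ \text{ have full column rank},\tag{5}$$

since each property holds when the columns are distinct Kronecker products of unit vectors.

For a direction $v=(\dot B,\dot C)$ and a row $a$, define

$$L(a)v=P_{\mathcal U^\perp}\big(\dot B\,{\rm Diag}(a)\bar C^T+\bar B\,{\rm Diag}(a)\dot C^T\big),\qquad L_i=L(\bar A(i,:)).$$

At the start with $x=\bar x+v$, differentiating the projector gives

$$E_i=O_i-L_iv+O(\|v\|^2+\|v\|\,\|O_i\|).\tag{6}$$

By (5), the slabs in $S$ determine each factor when the other two are fixed. The next lemma shows that they never determine the factors jointly.

**Lemma 1.** *Under (H), $S\ne\mathcal N_c$. Almost surely, for every small $t>0$ there is a start with $\|x-\bar x\|\le\kappa t$, $r_S=0$, and $r_i\ge t/\kappa$ for all $i\notin S$.*

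*Proof:* By symmetry assume $K\le J$. In this proof, $\bar a_r$ denotes column $r$ of $\bar A_S$. Consider two subspaces of $\mathbb R^{sK}$: the span of the $\bar a_r\otimes\bar c_r$, and the set of all $\dot a\otimes\bar c_1+\bar a_1\otimes\dot c$. Their intersection has dimension at least $R+(s+K-1)-sK$. This number equals $R$ if $s=1$, and it is always at least $s$. So it is at least two, and there is a relation

$$\dot a\otimes\bar c_1+\bar a_1\otimes\dot c=\sum_r t_r\,\bar a_r\otimes\bar c_r$$

whose sides are not multiples of $\bar a_1\otimes\bar c_1$.

Vary $\bar a_1$ by $\dot a$, $\bar c_1$ by $\dot c$, and each $\bar b_r$ by $-t_r\bar b_1$. This variation lies in the kernel of the Jacobian of $\mu_S$ and is not a rescaling. Let $v$ be its $(B,C)$ part.

If $L_iv=0$ for all clean $i$, the variation would extend to a kernel vector for $\mu_{\mathcal N_c}$, which is impossible. Thus $S\neq\mathcal N_c$, and the linear map $a\mapsto L(a)v$ is nonzero. We can choose $v$ as a measurable function of $(\bar A_S,\bar B,\bar C)$ alone. By Fubini's theorem, almost surely $L_iv\ne0$ for every clean $i\notin S$.

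The level set of $\mu_S$ contains a smooth curve through the truth with the above tangent. Along it, $r_S=0$ and $x=\bar x+tv+O(t^2)$. Now apply (6). $\square$

## 5 Basic Iteration Bounds

### 5.1 Matching Upper and Lower Bounds

**Claim 1.** *Let $0<p<1$ and assume (H). Almost surely, for every choice of the outlying slabs, there are $\delta_0,\kappa>0$ such that the following hold whenever $0<\delta\le\delta_0$ and $0<\eta\le\delta/\kappa$.*

*(a) From every start with $e\le\delta$, and for every $\zeta\in[\kappa\eta,\delta]$, IRALS satisfies*

$$e(\theta_N)\le\zeta\quad\text{for all}\quad N\ge\kappa\Big(1+\frac{\delta^{2-p}}{\eta}+\log\frac\delta\zeta\Big).$$

*(b) There is a start with $e\le\delta$, independent of $\epsilon$, from which*

$$e(\theta_N)\ge\frac\delta\kappa\quad\text{for all}\quad N\le\frac{\delta^{2-p}}{\kappa\eta}.$$

*If $R\le\min\{J,K\}$, this holds for all $x_0$ in a ball of radius $\delta/\kappa$.*

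*(c) If $F=\sum_{i\in\mathcal N}\|O_i\|^{p-2}O_i^T\bar B\bar D_i\ne0$, then $e(\theta_N)\ge\eta/\kappa$ for all $N\ge1$, from every start with $e\le\delta$.*

The proof is in Appendix A. Part (b) holds even when there are no outliers.

**Remark 1.** Suppose $F\ne0$, fix $\delta$, and let $N$ be large. Over the range of $\epsilon$ in Claim 1,

$$\inf_\epsilon\ \sup_{\text{starts with } e\le\delta}\ e(\theta_N)=\Theta(\delta^{2-p}/N).$$

For the lower bound, use (b) if $\eta\le\delta^{2-p}/(\kappa N)$ and (c) otherwise. For the upper bound, take $\eta=2\kappa\delta^{2-p}/N$ and $\zeta=\kappa\eta$ in (a).

**Remark 2.** The delay is caused by alternation. Let $w$ be the weights at a point with small error $e$. Let $\theta'$ have small error $e'$ and satisfy $Q_w(\theta')\le Q_w(\bar\theta)$, as a joint local minimization would ensure. The outlying terms of $Q_w$ can fall below their values at $\bar\theta$ by only $O(e')$. Hence $\omega(e)e'^2\le\kappa e'$, which gives $e'\le\kappa(e^{2-p}+\eta)$. Joint minimization thus reaches error $O(\eta)$ after $O(\log\log(1/\eta))$ reweightings.

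**Remark 3.** With $\epsilon=\delta^2$, part (a) reduces a sufficiently small error bound $\delta$ by any prescribed constant factor in $O(1)$ sweeps. Refitting $A$ and repeating gives linear convergence. Continuation in $\epsilon$, as used in [13], therefore gives an exponential improvement over fixed smoothing, even arbitrarily near the solution.

The proof of Claim 1 uses three more lemmas. The first is a gradient inequality whose constant does not depend on the weights, however unequal they are.

**Lemma 2.** *In a fixed neighborhood of the truth, for all $T\subseteq\mathcal N_c$ and all $w_i\ge0$, the function $q=\frac12\sum_{i\in T}w_ir_i^2$ satisfies $q\le\kappa\,r_T\|\nabla q\|$.*

*Proof:* Order $T$ by decreasing weight, and let $T_j$ contain its first $j$ members. Then $q$ is a nonnegative combination of the functions $q_j=\frac12r_{T_j}^2$.

Go through the entries of the residuals in this order. Keep an entry if its differential at the truth is independent of those already kept. Call the kept entries $y_1,\dots,y_n$, and complete them to a local coordinate system on a box.

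Since $\mu_{T_j}$ has constant rank, $E_{T_j}=(E_i)_{i\in T_j}$ is a smooth function of only those $y_l$ that came from $T_j$. It vanishes when they do, and their joint norm is at most $r_{T_j}$. For the vector field $u=\sum_ly_l\,\partial/\partial y_l$, Taylor's theorem gives

$$\partial_uE_{T_j}=E_{T_j}+O(r_{T_j}^2).$$

Thus $\partial_uq_j\ge q_j$ for every $j$ in a small neighborhood, and so $\partial_uq\ge q$. Also $\|u\|\le\kappa r_T$. There are finitely many sets and orderings, so one neighborhood and one constant serve for all. $\square$

**Lemma 3.** *Consider a sweep whose iterates, from the $A$-step on, are bounded and have $(A_S,B,C)$ near the truth. Suppose that all weights are at most $W$, that $w_i\ge1$ on $S$, and that $Q_w=O(1)$. If the sweep lowers $Q_w$ by $\Gamma$ and ends at $\theta'$, then $\|\nabla Q_w(\theta')\|^2\le\kappa W\Gamma$.*

*Proof:* Each step solves a linear least squares problem, so it lowers $Q_w$ by $\frac12\sum_iw_i\|\Delta E_i\|^2$. By (5), $\|\Delta x\|^2\le\kappa\Gamma$.

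Each block gradient has the form $\sum_iw_iM_i(\theta)E_i$, where the linear maps $M_i$ depend smoothly on $\theta$. It vanishes just after its own step, and only $B$ and $C$ change afterwards. Therefore

$$\|\nabla Q_w(\theta')\|\le\kappa\sum_{\text{steps}}\sum_iw_i\|\Delta E_i\|+\kappa\|\Delta x\|\sum_iw_ir_i(\theta').$$

By Cauchy–Schwarz, both terms are $O(\sqrt{W\Gamma})$. $\square$

**Lemma 4.** *Let $0<p<1$. There is $\gamma>0$ with the following property. Let $0<m\le1$, and take a start with $\|x_0-\bar x\|\le\gamma$ and $r_i\ge m$ for all $i\notin S$. Assume either that $r_S=0$, or that $s=1$ and $r_S\le\gamma m$. Then, for every $\epsilon>0$,*

$$r_i(\theta_N)\ge m/2\quad\text{for all } i\notin S\text{ and all } N\le\gamma m^{2-p}/\eta .$$

*The constant $\gamma$ depends on the slabs outside $S$ only through their number and an upper bound on their norms.*

*Proof:* Put $\nu=\eta m^{p-1}$ and $h_k=r_S(\theta_k)$. We may assume $\nu\le\gamma m$, since otherwise only $N=0$ is involved. For $k\nu\le\gamma m$ we prove by induction that

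$$h_k\le\lambda^kh_0+\kappa_1\nu,\qquad\|x_k-x_0\|\le\kappa_2(h_0+k\nu),\tag{7}$$

where $\lambda<1$, $\kappa_1$ and $\kappa_2$ are fixed before $\gamma$. Both right-hand sides are $O(\gamma m)$. The distance from $X_i$ to $\mathcal U(x)$ is Lipschitz in $x$. So for small $\gamma$, (7) implies $r_i(\theta_k)\ge m/2$ outside $S$, as required.

Assume (7) up to $k$, and write $h=h_k$. Divide all weights by the largest weight in $S$, which is at least $\omega(h)$. This does not affect the sweep. For $i\notin S$ we then have

$$w_i\le\kappa(h^{2-p}+\eta)m^{p-2},\qquad f:=\sum_{i\notin S}w_ir_i\le\kappa(h/m)^{1-p}h+\kappa\nu .$$

If $s=1$, the weight in $S$ is exactly one. If $s>1$, then $h_0=0$, and for $i\in S$

$$0\le1-w_i\le h^2/\epsilon\le\kappa_1^2(\sqrt\epsilon/m)^{2-2p}.$$

Also $(\sqrt\epsilon/m)^{2-p}\le\gamma$. Hence $\xi=\max_i|w_i-\mathbf 1_S(i)|$ and $h/m$ tend to zero with $\gamma$.

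Compare the actual sweep with a reference sweep from the same point that uses the weights $\mathbf 1_S$. By (2) and (5), the reference sweep moves $x$ by $O(h)$. Let $\tilde h$ be its final value of $r_S$. Lemmas 2 and 3 give $\tilde h^2\le\kappa(h^2-\tilde h^2)$. Thus $\tilde h\le\lambda_0h$ for a constant $\lambda_0<1$.

The two sweeps have the same $A$-step, which increases no residual and produces a bounded $A$. In the $B$-step, the inverses in (2) are bounded and differ by $O(\xi)$. So the two $B$-steps have length $O(h+f)$ and differ by $O(\xi h+f)$. The residuals outside $S$ grow by $O(h+f)$, so their weighted sum is afterwards $O(\xi h+f)$. By (2) again, the two $C$-steps also differ by $O(\xi h+f)$.

With $\lambda=(1+\lambda_0)/2$ and $\gamma$ small, we conclude that

$$h_{k+1}\le\lambda_0h+\kappa(\xi h+f)\le\lambda h+\kappa'\nu,\qquad\|x_{k+1}-x_k\|\le\kappa'(h+\nu).$$

Here $\kappa'$ does not depend on $\kappa_1$ or $\kappa_2$. Taking $\kappa_1=\kappa'/(1-\lambda)$ and summing the step lengths proves (7) for $k+1$, with a suitable fixed $\kappa_2$. $\square$

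### 5.2 Least Squares Initialization

The synthetic experiments in [1] initialize IRALS by a least squares fit. Even a globally optimal fit does not avoid the delay.

**Claim 2.** *Let $0<p<1$, $2\le R\le\min\{J,K\}$, $I\ge4$ and $\mathcal N=\{2,3\}$, and let the true factors be jointly absolutely continuous. Almost surely there are $\delta_0,\kappa>0$, depending only on $p$ and these factors, with the following property. For every $0<\delta\le\delta_0$ there is a ball of radius $\delta/\kappa$ of pairs $(O_2,O_3)\in\mathcal U^\perp\times\mathcal U^\perp$, all of norm at most $\kappa\delta$, on which:*

*(a) The least squares problem has an essentially unique global solution. For every $\epsilon>0$, IRALS initialized there satisfies $e(\theta_N)\ge\delta/\kappa$ for all $N\le\delta^{2-p}/(\kappa\eta)$.*

*(b) The truth is the essentially unique global minimizer of $\Psi_0$, provided that the rows of $\bar A$ are i.i.d. and independent of $(\bar B,\bar C)$, and that $I$ exceeds an almost surely finite threshold.*

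The proof is in Appendix B. In case (b), the unsmoothed criterion suppresses the two outliers perfectly. Throughout the stated range of $N$, however, the algorithm improves on least squares by at most a constant factor.

## 6 Extension: Other Weights and Other Block Updates

### 6.1 Arbitrary Weighting Rules

Remark 3 suggests that a good smoothing schedule might always restore fast convergence. We now rule this out, together with a much larger class of methods.

Call a weighting rule *order-respecting* if it selects nonnegative weights, not all zero, such that $w_i\le w_j$ whenever $r_i>r_j$. The residuals may be those of the current iterate or of an earlier one. The choice is otherwise unrestricted and may even use the solution. This includes:

- TALS;
- IRALS with any sequence of exponents in $(0,2]$ and any smoothing schedule;
- Huber, Cauchy and Tukey weights with any scale estimate;
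- trimming to the best-fitting slabs;
- any of these with several sweeps per reweighting.

Let $T(\varphi)$ be the plane rotation through $\varphi$. Let $T_+(\varphi)$ be the $3\times2$ matrix obtained by appending a zero row. Take $R=2$ and

$$X_1=MI_2\oplus0,\qquad X_2=T(-\pi/6)\oplus0,\qquad X_3={\rm Diag}(2,-2,2).\tag{8}$$

**Claim 3.** *Let $M$ be a sufficiently large absolute constant, and let $0<p\le1$. Start from $B_0=C_0=T_+(\psi_0)$ with $0<\psi_0\le\pi/12$.*

*(a) The essentially unique global minimizer of $\Psi_0$ for (8) has $B=C=T_+(0)$.*

*(b) Under every order-respecting rule, $B_N$ and $C_N$ are positive multiples of $T_+(\varphi_N)$ and $T_+(\psi_N)$, where*

$$\frac{\psi_0}{1+92\,\psi_0N}\le\psi_N\le\frac\pi{12}\qquad\text{for all }N.$$

*(c) IRALS with a unit-weight first sweep and a suitable smoothing schedule attains $|\varphi_N|+\psi_N=O(1/N)$.*

The proof is in Appendix C. Only the first slab of (8) is clean, so (H) fails and there is no conflict with Remark 3. The third slab pulls the factors toward the minimizer, while the second pulls them away. Since the third slab fits worse, any weight given to it must also be given to the second.

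### 6.2 Modified Block Updates

Fu *et al.* also discuss maximum block improvement [14] and constrained block updates. Call a sequence of models a *monotone block path* if each step changes only one of $A,B,C$, and $\Psi_\epsilon$ never exceeds its initial value on the segments joining consecutive models.

The cost with auxiliary weights in [1] majorizes $\Psi_\epsilon$ and is convex in each factor. Any block method that begins with the optimal weights and never increases that cost therefore follows a monotone block path. This allows any block order, constraints, proximal steps, inexact descent steps, and over-relaxation by a factor of at most two.

**Claim 4.** *Under the assumptions of Claim 1, for every small $\delta$ there is a start with $e\le\delta$ such that, for every $\epsilon>0$, every monotone block path from it satisfies*

$$e(\theta_N)\ge\delta/\kappa\quad\text{for all}\quad N\le(\delta/\sqrt\epsilon)^{1-p}/\kappa .$$

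The proof is in Appendix D. We do not claim that this exponent is optimal.

## 7 Conclusion

We determined the worst-case local iteration complexity of IRALS with fixed smoothing, for $0<p<1$ and generic factors identifiable from noise-free slabs. The algorithm can lock onto too few clean slabs, after which alternation makes little progress. Continuation repairs this in the identifiable setting. On the tensor (8), no order-respecting choice of weights improves on the rate $1/N$.

The constants in Claims 1, 2 and 4 depend on the instance. We have not shown that slow starts are typical, and estimating their probability under random initialization remains open.

## Appendix

### A. Proof of Claim 1

*Part (a).* Put $G(t)=t^2\omega(t)$ and $V(\theta)=\Psi_\epsilon(\theta)-\Psi_\epsilon(\bar\theta)$. We use the elementary bounds

$$\tfrac p2G(t)\le(t^2+\epsilon)^{p/2}-\epsilon^{p/2}\le G(t),\qquad \lambda^pG(t)\le G(\lambda t)\le\lambda^2G(t)\quad(\lambda\ge1).$$

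For small $e$, an outlying slab has $r_i\ge\|O_i\|-\kappa e$. Its cost is Lipschitz in $r_i$ on $[\|O_i\|/2,\infty)$, uniformly in $\epsilon$. Together with (4), this gives

$$V\ge G(e)/\kappa_1-\kappa_1e\quad\text{for small }e,\tag{9}$$

$$V\le\kappa G(e)+\kappa\|\theta-\bar\theta\|\quad\text{for }\theta\text{ near }\bar\theta.\tag{10}$$

Set $\Lambda=(3\kappa_1)^{1/p}$. Say that $\theta$ is at *level $t$* if $V\le G(t)$ and $e<\Lambda t$. We consider only $\kappa_0\eta\le t\le1/\kappa_0$, where $\kappa_0$ is chosen last. In this range,

$$t/G(t)\le t^{1-p}+\eta/t$$

is as small as we wish.

First, a sweep preserves level $t$. The function $Q_w$ does not increase along the three segments of the sweep, so $V\le G(t)$ along them by (3). At a point with $e=\Lambda t$, (9) would give $V\ge3G(t)-\kappa_1\Lambda t>G(t)$. By continuity, $e<\Lambda t$ throughout.

Sweeps commute with column permutation and scaling. We may therefore assume $\|x-\bar x\|=O(t)$ at the beginning of a sweep. Then $\|A(x)-\bar A\|=O(t)$. The clean residuals remain $O(t)$, so (5) shows that the $B$- and $C$-steps have length $O(t)$. From the $A$-step on, the sweep thus stays within $O(t)$ of $\bar\theta$.

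The clean weights are at least $\max\{1,\omega(t)/\kappa\}$, and the outlying weights are $O(1)$. All weights are at most $1/\eta$. At the beginning of the sweep, $Q_w\le\Psi_\epsilon=O(1)$.

Next, we bound the time needed to reach level $t/2$. Fix a small constant $\beta>0$. If the sweep ends with $e<\beta t$, then (10) gives

$$V\le\kappa\beta^pG(t)+\kappa t\le G(t)/4\le G(t/2),$$

and level $t/2$ has been reached.

Otherwise, Lemma 2 and (4) show that the clean part of $Q_w$ has a gradient of norm at least $\beta t\omega(t)/\kappa$ at the end of the sweep. The outlying part has gradient $O(1)$, which is negligible because $t\omega(t)=G(t)/t$ is large. Lemma 3 and (3) then show that $V$ drops by at least

$$\beta^2\eta\,\omega(t)G(t)/\kappa .$$

At level $t$ we have $|V|\le G(t)$, by (9). The number of such sweeps is therefore

$$O\big(1/(\eta\,\omega(t))\big)=O(1+t^{2-p}/\eta).$$

Finally, a start with $e\le\delta$ is within $O(\delta)$ of $\bar\theta$ after permutation and scaling. By (10), it is at level $t_0=\kappa\delta$. Halve the level until $\Lambda t\le\zeta$. These levels are in the allowed range when the constants in the claim are suitably chosen. Summing the bounds proves (a).

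*Part (b).* Apply Lemma 1 with $t$ a small multiple of $\delta$, and then Lemma 4 with $m=t/\kappa$. Some clean slab lies outside $S$, so (4) gives $e(\theta_N)\ge m/2$ in the stated range.

If $R\le\min\{J,K\}$, then $s=1$. Perturbing $x_0$ by at most $\gamma m/\kappa$ preserves the hypotheses of Lemma 4, with $m/2$ in place of $m$.

*Part (c).* The proof of (a) shows that all iterates are within $O(\delta)$ of $\bar\theta$, up to permutation and scaling. After a $C$-step,

$$\sum_iw_iE_i^TBD_i=0 .$$

The outlying terms sum to $F+O(\delta+\epsilon)$. The clean terms have total norm at most $\kappa e/\eta$. Since $\epsilon\le\eta\le\delta$, we obtain $\kappa e/\eta\ge\|F\|/2$ when $\delta_0$ is small. $\square$

### B. Proof of Claim 2

We first locate all nearby models, using the eigenvector argument of [15]. Suppose that the slabs $\hat X_i=BD_iC^T$ are within a small distance $\rho$ of the uncorrupted slabs. Then

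$$Y_i=\bar B^\dagger\hat X_i(\bar C^\dagger)^T=\bar D_i+O(\rho).$$

In particular, $Y_1$ is invertible. The columns of $\bar B^\dagger B$ form an eigenbasis of $Y_4Y_1^{-1}$, and $\bar D_4\bar D_1^{-1}$ has distinct eigenvalues. After permutation and scaling, $\bar B^\dagger B$ is therefore within $O(\rho)$ of the identity, and

$$B=\hat X_1(\bar C^\dagger)^TY_1^{-1}\bar B^\dagger B=\bar B+O(\rho).$$

Transposing gives the same conclusion for $C$, with the same permutation.

Let $\mathcal T$ be the space of directions $(\dot B,\dot C)$ with $\dot b_r\perp\bar b_r$ and $\dot c_r\perp\bar c_r$ for all $r$. Put $\rho=\|O_2\|+\|O_3\|$. Any model that costs no more than $\bar\theta$, in least squares or in $\Psi_0$, has all residuals $O(\rho)$. It can thus be represented with $x=\bar x+u$, where $u\in\mathcal T$ and $\|u\|=O(\rho)$.

Each $L_i$ vanishes on $\mathcal T^\perp$. Any two uncorrupted slabs satisfy (1). By the description of the kernel in Section 4, $(L_i,L_j)$ is injective on $\mathcal T$ for $i\ne j$.

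*Part (a).* After $A$ is eliminated, half the least squares cost is a smooth function of $u$. Its Hessian is close to $H=\sum_iL_i^TL_i$, which is positive definite on $\mathcal T$. So it has a unique global minimizer, and by (6) this is

$$u=H^{-1}(L_2^TO_2+L_3^TO_3)+O(\rho^2).\tag{11}$$

For a row $a$, let $v(a)$ be the projection onto $\mathcal T$ of the direction whose only nonzero columns are

$$\dot b_1=\bar b_2/a(1),\qquad \dot c_2=-\bar c_1/a(2).$$

Then $L(a)v(a)=0$. Put $v=v(\bar A(1,:))$. Almost surely, for every $i\neq1$,

$$L_iv=\Big(\frac{\bar A(i,1)}{\bar A(1,1)}-\frac{\bar A(i,2)}{\bar A(1,2)}\Big)P_{\mathcal U^\perp}(\bar b_2\bar c_1^T)\ne0 .$$

Let $g=\sum_{i\ge4}L_i^TL_iv$. Since $(L_2,L_3)$ is injective on $\mathcal T$, there are $Z_2,Z_3\in\mathcal U^\perp$ with $L_2^TZ_2+L_3^TZ_3=g$.

Almost surely neither $Z_i$ is zero. Indeed, $Z_3=0$ would imply $\langle g,v(\bar A(2,:))\rangle=0$. But $a\mapsto\langle g,v(a)\rangle$ is a rational function that is positive at $\bar A(1,:)$, and its coefficients do not involve rows 2 and 3. The argument for $Z_2$ is the same.

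Set $O_i=\delta(L_iv+Z_i)$ for $i=2,3$. Then (11) gives $u=\delta v+O(\delta^2)$. By (6), the least squares residuals are, up to $O(\delta^2)$,

$$E_1=0,\qquad E_2=\delta Z_2,\qquad E_3=\delta Z_3,\qquad E_i=-\delta L_iv\quad(i\ge4).$$

Perturbing the outliers by $\beta\delta$ changes these expressions by $O(\beta\delta)$. For small $\beta$ and $\delta$, Lemma 4 applies with $S=\{1\}$ and $m$ a fixed multiple of $\delta$. Its constant is uniform over these outliers. Since $e\ge r_4$, part (a) follows.

*Part (b).* Given $\bar B$ and $\bar C$, the numbers

$$\min_{u\in\mathcal T,\ \|u\|=1}\big(\|L_{2j}u\|^p+\|L_{2j+1}u\|^p\big),\qquad j\ge2,$$

are positive and i.i.d., so their sum diverges almost surely. For all sufficiently large $I$ and all $u\in\mathcal T$, we therefore have

$$\sum_{i\in\mathcal N_c}\|L_iu\|^p-\|L_2u\|^p-\|L_3u\|^p\ge\|u\|^p.$$

Any model that costs no more than the truth has $\|u\|=O(\delta)$. By (6) and the subadditivity of $t^p$,

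$$\Psi_0(\theta)-\Psi_0(\bar\theta)\ge(1-\kappa\delta^p)\|u\|^p .$$

For small $\delta$ this forces $u=0$, and then $A=\bar A$. $\square$

### C. Proof of Claim 3

*Part (a).* The proposed minimizer has residuals $(0,1/\sqrt2,2)$. Let $\theta$ cost no more. We may assume $A=A(x)$, so that each fitted slab has norm at most that of its data slab. The distance from $X_3$ to the matrices of rank at most two is 2. Hence $r_3\ge2$, and so $r_1\le1/\sqrt2$.

By block elimination, there are $3\times3$ matrices $P_1,P_2$ within $O(r_1/M)$ of the identity such that $P_1BD_1C^TP_2^T=X_1$. The model $(A,P_1B,P_2C)$ has residuals $\tilde r_1=0$ and $\tilde r_i=r_i+O(r_1/M)$ for $i=2,3$.

Since this model fits $X_1$ exactly, its two rank-one matrices are supported on the leading $2\times2$ block. They span the same space as $I_2$ and some matrix

$$Y=\begin{bmatrix}t_1&t_2-t_3\\t_2+t_3&-t_1\end{bmatrix},\qquad t_1^2+t_2^2+t_3^2=1.$$

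This space contains a real rank-one matrix, so $Y$ has a real eigenvalue. That means $t_3^2\le\frac12$. Orthogonal projection gives

$$\tilde r_2^{\,2}\ge\tfrac12(1-t_3^2)\ge\tfrac14,\qquad \tilde r_3^{\,2}\ge4(1+2t_2^2+2t_3^2)\ge\frac4{1-t_3^2}.$$

With $\sigma=(1-t_3^2)^{p/2}\le1$, it follows that

$$\tilde r_2^{\,p}+\tilde r_3^{\,p}\ge2^{-p/2}\sigma+2^p/\sigma\ge2^{-p/2}+2^p,$$

with equality throughout only if $t_2=t_3=0$. Since $r_1^p\ge r_1$, we obtain

$$\Psi_0(\theta)\ge2^{-p/2}+2^p+(1-O(1/M))\,r_1,$$

uniformly in $p$. Thus $r_1=0$ and $t_2=t_3=0$. The span consists of the diagonal matrices in the leading block, and its rank-one members determine the asserted factors.

*Part (b).* Put $\alpha=\pi/6$. We show that sweeps preserve the stated form of $B$ and $C$, with

$$-\alpha\le\varphi\le\alpha/2,\qquad0\le\psi\le\alpha/2.\tag{12}$$

Rescale so that $B=T_+(\varphi)$ and $C=T_+(\psi)$. The $A$-step gives $D_1=d_1I_2$, $D_2=d_2I_2$ and $D_3=d_3\,{\rm Diag}(1,-1)$, where

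$$d_1=M\cos(\varphi-\psi),\qquad d_2=\cos(\varphi-\psi+\alpha),\qquad d_3=2\cos(\varphi+\psi).$$

By (12), all three cosines are at least $1/\sqrt2$.

Suppose for now that $w_3\le w_2$. Identify $\rho\,T_+(\varphi)$ with the complex number $\rho e^{\mathrm j\varphi}$, and let $^*$ denote conjugation. Define

$$z=Mw_1d_1+w_2d_2e^{\mathrm j\alpha}=|z|e^{\mathrm j\chi},\qquad y=2w_3d_3,\qquad H=\sum_iw_id_i^2 .$$

Then $z\ne0$ and $0\le\chi\le\alpha$. The two remaining least squares steps are exactly

$$B'=\frac{z^*C+yC^*}{H},\qquad C'=\frac{zB'+yB'^*}{H|B'|^2}=\frac{(|z|^2+y^2)C+2zyC^*}{H^2|B'|^2}.$$

Thus $\varphi'$ lies between $\psi-\chi$ and $-\psi$, and

$$\psi'=\psi+\arg\big(1+\lambda e^{\mathrm j(\chi-2\psi)}\big),\qquad\lambda=\frac{2|z|y}{|z|^2+y^2}\in[0,1].\tag{13}$$

The function $\arg(1+\lambda e^{\mathrm jt})$ is odd in $t$, and for $0\le t\le\alpha$,

$$\lambda t/4\le\arg(1+\lambda e^{\mathrm jt})\le\min\{\lambda t,\ t/2\}.\tag{14}$$

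So $\psi'$ lies between $\psi$ and $\chi/2$, and (12) is preserved.

We now justify $w_3\le w_2$ by induction. The last entry of $X_3$ is never fitted, so $r_3\ge2$. At the start, $r_2\le\|X_2\|=\sqrt2$. After a sweep, the fit of $X_2$ is $g\,T(\varphi'-\psi')\oplus0$, where

$$0\le g=|B'||C'|d_2\le(|z|+y)/H\le\sqrt2 .$$

Therefore

$$r_2^2=2\big(1-2g\cos(\varphi'-\psi'+\alpha)+g^2\big)\le2 .$$

Hence $r_2<r_3$ at every iterate, and an order-respecting rule always has $w_3\le w_2$.

This inequality ties the step size $\lambda$ to the bias $\chi$. Since $\sin\chi=w_2d_2/(2|z|)$,

$$\lambda\le\frac{8w_3}{|z|}\le\frac{8w_2}{|z|}\le16\sqrt2\,\sin\chi\le23\chi .$$

If $\chi\ge2\psi$, then $\psi'\ge\psi$. Otherwise $\chi\le2\psi'$, and (13) and (14) give

$$\psi-\psi'\le2\lambda\psi\le46\chi\psi\le92\psi\psi'.$$

In both cases $\psi'>0$ and $1/\psi'\le1/\psi+92$. This proves (b).

*Part (c).* Let $\tau_k=k_0/(k+k_0)$ with $k_0\ge1$. We arrange that sweep $k$ uses weights proportional to $(1,\tau_k,\tau_k')$, with $\tau_k/\kappa\le\tau_k'\le\tau_k$. This holds for the unit-weight sweep $k=0$.

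After such a sweep, $r_2$ and $r_3$ are bounded by absolute constants, because $|B'||C'|\le\sqrt2$. The normal equations for $C$ give $d_1r_1\le\tau_k(d_2r_2+d_3r_3)$, so $r_1=O(\tau_k/M)$. Also,

$$r_1\ge\sqrt2M|\sin(\varphi'-\psi')|,\qquad r_2\ge\sqrt2\,|\sin(\varphi'-\psi'+\alpha)|.$$

Hence $|\varphi'-\psi'|=O(\tau_k/M^2)$, and $r_2\ge1/2$ for large $M$.

As $\epsilon$ varies, the next ratio $w_2/w_1$ takes every value strictly between $(r_1/r_2)^{2-p}$ and 1. For large $M$, this interval contains $\tau_{k+1}\ge\tau_k/2$. Choose $\epsilon$ to obtain that value. Then $w_3/w_2\in[(r_2/r_3)^2,1]$, so the next weights have the required form.

For a constant $\kappa\ge1$ that depends on $M$ but not on $k_0$, we now have $\chi/2\le\kappa\tau_k$ and $\lambda/2\ge\tau_k/\kappa$. By (13) and (14),

$$\psi_{k+1}\le\max\Big\{\kappa\tau_k,\ \psi_k-\frac{\tau_k}{\kappa}(\psi_k-\kappa\tau_k)\Big\}.$$

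Take $k_0=2\kappa$. If $\psi_k\le2\kappa\tau_k$, then $\psi_{k+1}\le2\kappa\tau_k-\tau_k^2\le2\kappa\tau_{k+1}$. Induction gives $\psi_N=O(1/N)$, and the bound on $|\varphi'-\psi'|$ completes the proof. $\square$

### D. Proof of Claim 4

Take the start of Lemma 1, with $r_S=0$ and $r_i\ge m$ outside $S$, where $m$ is a fixed multiple of $\delta$. We may assume $\sqrt\epsilon\le m$, since otherwise the claim involves only $N=0$. For a small constant $\gamma$, put

$$\rho=\gamma\,\epsilon^{p/2}m^{1-p}\le\gamma m .$$

Consider any point of the path with $\|x-x_0\|\le\rho$. Since $A$ was optimal at the start, each $i\notin S$ has $r_i\ge r_i(\theta_0)-\kappa\rho\ge m/2$. In particular, $e\ge m/2$.

The derivative of $(r^2+\epsilon)^{p/2}$ is at most $r^{p-1}$. The total cost of the slabs outside $S$ has therefore fallen by at most

$$\kappa m^{p-1}\rho=\kappa\gamma\,\epsilon^{p/2}.$$

By monotonicity, each $i\in S$ satisfies $(r_i^2+\epsilon)^{p/2}\le(1+\kappa\gamma)\epsilon^{p/2}$. For small $\gamma$, this gives $r_i\le\sqrt\epsilon$.

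Consequently $A_S$ is within $O(\delta)$ of $\bar A_S$, and (5) holds uniformly at all such points. Until the path leaves the ball $\|x-x_0\|\le\rho$, any segment, or initial part of one, changes the residuals in $S$ by $O(\sqrt\epsilon)$. Since it changes only one factor, it moves $x$ by $O(\sqrt\epsilon)$. Leaving the ball thus takes at least

$$\frac{\rho}{\kappa\sqrt\epsilon}=\frac\gamma\kappa\Big(\frac m{\sqrt\epsilon}\Big)^{1-p}$$

steps. $\square$
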